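# Recurrence Determines How Many Labels Few-shot Hypothesis Adaptation Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for *few-shot hypothesis adaptation* (FHA) try to make up for scarce target labels with unlabeled data, usually by aligning two domains. However, aligned marginals need not give aligned labels, so it is unclear how many labels unlabeled data can replace. In this paper, we answer this question for arbitrary distributions when the domains differ by an unknown element of a known group $G$. For any $G$-invariant VC class, adaptation without target labels is possible if and only if predictions change with uniformly vanishing frequency along the sequences $x,gx,g^2x,\dots$. In that case, marginal alignment succeeds. For every group of affine maps in fixed dimension, and classifiers built from $k$ halfspaces, the optimal number of target labels is $\Theta(\epsilon^{-1}\log\min\{N,k\})$. Here $N$ is the largest order of the phase of an eigenvalue in $G$. In particular, no labels are needed exactly when all eigenvalues are positive. For semialgebraic $G$, the same number of labels suffices when the source releases only a bounded number of differentially private bits.

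## 1. Introduction

A new domain often comes with very few labels, while a related domain offers a trained classifier whose data cannot be shared. FHA asks for a good target classifier in this situation (Chi et al., 2021). Its leading methods generate an intermediate domain and align it with the target by adversarial training. Dong et al. (2023) studied how the dependence among unlabeled data affects this strategy. They proved a semi-supervised bound for weakly dependent data that follow the target marginal.

However, that bound does not model the relation between the two domains, so it cannot say when a few labels are enough. The classical bound of Ben-David et al. (2010a) leaves the same gap. It contains a joint-error term that alignment does not control, and perfect alignment can produce a bad classifier (Zhao et al., 2019; Johansson et al., 2019).

In this paper, we close this gap for transformation shifts, with no assumption on the distributions. The deciding property is *recurrence*. A wrong alignment differs from the right one by a map that nearly preserves the target marginal. If this map changes many labels once, it must keep changing many labels when it is iterated. We show that this is the only obstruction to label-free adaptation of VC classes (Theorem 1).

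We then determine the cost of the obstruction for every group of affine maps, whether continuous or discrete (Theorem 2). For a fixed group and accuracy, the number of labels is zero, bounded, or logarithmic in the size of the classifier. The eigenvalues of the group decide which case occurs. When no labels are needed, we also determine the number of unlabeled data up to a logarithm in fixed dimension (Theorem 3).

Finally, we remove the source data. Our method has a generation module, which builds an intermediate domain from a private string and unlabeled target data, and an adaptation module, which uses the few labels (Theorem 4). All results concern sample complexity, and we do not claim computational efficiency.

## 2. Preliminary and Related Works

**Problem Setting.** Let $G$ be a group of measurable bijections of $\mathcal X$. We write $hg$ for $h\circ g$, and $g\mu$ for the law of $gx$ when $x\sim\mu$. Let $\mathcal H$ be a class of binary classifiers with $hg\in\mathcal H$ for all $h\in\mathcal H$ and $g\in G$. We identify sets with their indicators and adopt the usual measurability conventions of VC theory. Empirical measures carry a hat, and $c,C$ are positive universal constants.

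**Problem 1 (FHA under a transformation shift).** An instance consists of a source marginal $\mu^{\rm s}$, a source hypothesis $f^{\rm s}\in\mathcal H$ and an unknown $g\in G$. The target marginal and the target classifier are
$$\mu^{\rm t}=g^{-1}\mu^{\rm s},\qquad f^*=f^{\rm s}g .$$
The learner receives $f^{\rm s}$, $m_{\rm u}$ unlabeled points from each marginal, and $m_{\rm l}$ target points labeled by $f^*$, all drawn independently. Its output $f$ has error $\operatorname{err}(f)=\mu^{\rm t}(f\ne f^*)$. It *learns to error $\epsilon$* if $\mathbb E\operatorname{err}(f)\le\epsilon$ on every instance.

Let $m_{\rm u}(\epsilon)$ be the least sufficient $m_{\rm u}$ when $m_{\rm l}=0$. Let $m_{\rm l}(\epsilon)$ be the least $m_{\rm l}$ that suffices together with some finite $m_{\rm u}$. Our lower bounds hold even if $\mu^{\rm s}$ is known exactly, and Section 4 replaces the source sample by a private string. Some information about $\mu^{\rm s}$ is essential. Without it, every $g$ is compatible with every target marginal, and the task is to learn the orbit $\{f^{\rm s}g:g\in G\}$ from labels.

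**Transformation-based Adaptation Methods.** Ben-David and Schuller (2003) introduced tasks related by a group and bounded the number of labels through the VC dimension of an orbit. They did not use unlabeled data. Liang et al. (2020) and Sahoo et al. (2020) fit a map in front of a frozen source hypothesis. Guarantees for alignment are known for positive definite linear maps (Flamary et al., 2019) and for linear structural models (Chen and Bühlmann, 2021).

The closest work is that of Gulrajani and Hashimoto (2022), who give asymmetry conditions on the distribution under which a linear domain map is identifiable. Our conditions are necessary and sufficient, and our guarantees are uniform over all distributions.

**Private Hypothesis Transfer.** Even thresholds on $\mathbb R$ admit no private learner (Alon et al., 2019b) and no private synthetic data generator (Bousquet et al., 2020). Unlabeled public data remove the first obstacle if the private learner can read them (Alon et al., 2019a). In Theorem 4, the source never sees the target data, and these data follow a shifted distribution.

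## 3. Theoretical Analysis Regarding Recurrence in FHA

In this section, we introduce a measure of recurrence and show how it governs both kinds of sample complexity.

**Recurrence Measure.** We count how often a prediction can change when one transformation is applied repeatedly.

**Definition 1 (Alternation function).** Let
$$A(T)=\max_{h\in\mathcal H,\ \gamma\in G,\ x\in\mathcal X}\#\{0\le n<T: h(\gamma^{n+1}x)\ne h(\gamma^nx)\},$$
and let $\tau(\epsilon)=\min\{T\ge1:A(T)\le\epsilon T\}$, with $\min\emptyset=\infty$.

The function $A$ is subadditive, so $A(T)/T$ converges to its infimum. We measure alignment by a square-root form of the $\mathcal H\Delta\mathcal H$-divergence:
$$\Delta(\mu,\nu)=\sup_{h,h'\in\mathcal H}\Big|\sqrt{\mu(h\ne h')}-\sqrt{\nu(h\ne h')}\Big|.$$

**Sample Complexity Analysis without Labels.** The following theorem holds for arbitrary groups.

**Theorem 1.** *For every instance, every $\hat g\in G$ and every $T\ge1$,*
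$$\sqrt{\operatorname{err}(f^{\rm s}\hat g)}\le\sqrt{A(T)/T}+T\,\Delta(\hat g\mu^{\rm t},\mu^{\rm s}).\tag{1}$$
*If $\mathcal H$ has VC dimension $1\le d<\infty$, then for $0<\epsilon<1$,*
$$\frac{(\tau(12\epsilon)-1)^2}{8}\ \le\ m_{\rm u}(\epsilon)\ \le\ \frac{Cd\,\tau(\epsilon/8)^2}{\epsilon}\log\frac{2\tau(\epsilon/8)}{\epsilon}.$$
*In particular, $m_{\rm u}(\epsilon)<\infty$ for all $\epsilon$ if and only if $A(T)=o(T)$. Aligning the empirical marginals attains the upper bound.*

The proof is in Appendix A. Eq. (1) has no joint-error term, and it applies to any $\hat g$, however it was trained. Theorem 1 also shows that if any label-free method works at every accuracy, then alignment does.

**Sample Complexity Analysis with a Few Labels.** From now on, except in the last example of Section 5, $G$ is any group of invertible affine maps of $\mathbb R^D$. Let $\mathcal P_k$ be the class of all Boolean functions of $k$ halfspaces $\mathbf 1[a(x)>0]$, with $a$ affine. Every decision tree with linear splits and every ReLU classifier belongs to some $\mathcal P_k$.

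**Definition 2 (Phase order).** The phase order $N\in\{1,2,\dots,\infty\}$ of $G$ is the supremum of the multiplicative orders of $\lambda/|\lambda|$, over all eigenvalues $\lambda$ of the linear parts of elements of $G$.

Thus $N=1$ means that all eigenvalues are real and positive.

**Theorem 2.** *Let $\mathcal H=\mathcal P_k$ with $k\ge2$, and let $0<\epsilon\le1/64$. For every group $G$ of affine maps,*
$$c\,\frac{\log\min\{N,k\}}{\epsilon}\ \le\ m_{\rm l}(\epsilon)\ \le\ CD^4\,\frac{\log\min\{N,k\}}{\epsilon}.\tag{2}$$

**Theorem 3.** *In the setting of Theorem 2, suppose that $N=1$ and $G$ is nontrivial. Then*
$$c\,\frac{k^2}{\epsilon^2}\ \le\ m_{\rm u}(\epsilon)\ \le\ CD^4\,\frac{k^2}{\epsilon^2}\log\frac{kD}{\epsilon}.$$

The proofs are in Appendices B and C. We do not determine the optimal dependence on $D$.

**Recurrence Matters in FHA.** Theorem 2 gives a criterion for few-shot adaptation: a label budget independent of the size of the classifier exists exactly when $N<\infty$. Independence of the unlabeled data cannot substitute for this condition, since the lower bound holds for i.i.d. data. Nor is full independence required, since the upper bound uses these data only through uniform convergence over a VC class. It therefore also holds when their log-coefficient is bounded by a constant below $1/2$ (Dagan et al., 2019), the regime considered by Dong et al. (2023).

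## 4. A Source-free Method for the FHA Problem

In this section, we attain the upper bound in Eq. (2) without handing over source data. We compare marginals by
$$\rho(\mu,\nu)=\sup_{E\in\mathcal P_{2k+2D}}|\mu(E)-\nu(E)|,$$
which is unchanged when one invertible affine map is applied to both arguments. A pair $(f_0,\mu_0)$ with $f_0\in\mathcal P_k$ is an *$\eta$-intermediate domain* if some $g_0\in G$ satisfies
$$\rho(g_0\mu^{\rm t},\mu_0)\le\eta\quad\text{and}\quad\operatorname{err}(f_0g_0)\le\eta .$$
With enough source data, $(f^{\rm s},\hat\mu^{\rm s})$ is such a pair with high probability.

### 4.1. Generation from a Private String

The source evaluates finitely many $G$-invariant tests on batches of its labeled data and releases one noisy bit per test. The target then chooses pseudo-labels for its own points so that the tests give compatible results. The tests are designed so that this determines the labeled distribution up to an element of $G$ and a small error. Fitting a classifier to the pseudo-labels gives an intermediate domain.

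An algorithm is *$\kappa$-differentially private* if changing one example changes the probability of each output by a factor of at most $e^\kappa$ (Dwork et al., 2006).

**Theorem 4.** *In the setting of Theorem 2, let $G$ be semialgebraic and let $\kappa>0$. There are integers $m_{\rm s},M,m_{\rm u}$, depending only on $G,k,\epsilon,\kappa$, and a $\kappa$-differentially private algorithm that maps $m_{\rm s}$ source examples labeled by $f^{\rm s}$ to $M$ bits, with the following property. These bits, $m_{\rm u}$ unlabeled target points and at most $CD^4\epsilon^{-1}\log\min\{N,k\}$ labeled target points suffice to learn to error $\epsilon$.*

The proof is in Appendix D. The string replaces both the source sample and $f^{\rm s}$. The three integers do not depend on the instance, but our construction makes them very large.

### 4.2. Adaptation Module Using the Intermediate Domain

The adaptation module lists the classifiers that align the two domains and lets the labels choose among them. The following proposition shows that the list is short.

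**Proposition 1.** *Let $N<\infty$ and $L=N^{CD^4}$. For all $k\ge1$ and $0<\epsilon'<1$ there is $\eta_0>0$ such that the following holds for every distribution $\nu$ and every $f\in\mathcal P_k$. If $\gamma_1,\dots,\gamma_J\in G$ satisfy $\rho(\gamma_i\nu,\nu)\le\eta_0$, and $\nu(f\gamma_i\ne f\gamma_j)>\epsilon'$ for all $i\ne j$, then $J\le L$.*

The bound $L$ depends on neither $k$ nor $\epsilon'$. For exact symmetries, related facts are Furstenberg's (1976) lemma on stabilizers of measures and Burnside's theorem on linear groups of finite exponent. Proposition 1 concerns approximate symmetries, which do not form a group, and it is uniform in $\nu$.

> **Algorithm 1. Align, list and select**
>
> **Input:** an intermediate domain $(f_0,\mu_0)$, the empirical measure $\nu=\hat\mu^{\rm t}$, labeled target data, and tolerances $\eta,\epsilon'$.
>
> 1. If $N\ge k$, **return** the one-inclusion predictor for the class $\{f_0g':g'\in G\}$.
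> 2. **Collect** all $f_0g'$ with $g'\in G$ and $\rho(g'\nu,\mu_0)\le2\eta$.
> 3. **Keep** a maximal subset whose members disagree pairwise on $\nu$-mass more than $\epsilon'$.
>
> **Output:** a kept classifier that fits the labeled data, or any classifier if there is none.

## 5. Examples

**Affine Shifts.** Table 1 applies Theorem 2 to common groups.

*Table 1. Optimal number of target labels for $\mathcal P_k$ in fixed dimension $D\ge2$.*

| Shift group | $N$ | $m_{\rm l}(\epsilon)$ |
|---|---|---|
| Positive gain and offset for each feature | $1$ | $0$ |
| Lower triangular maps with positive diagonal | $1$ | $0$ |
| Circular filters with positive frequency response | $1$ | $0$ |
| Gains of either sign, with offsets | $2$ | $\Theta(1/\epsilon)$ |
| Feature permutations, positive gains and offsets | $D$ | $\Theta(1/\epsilon)$ |
| Rotations, or all affine maps | $\infty$ | $\Theta(\epsilon^{-1}\log k)$ |

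**Identifiability Is Not Enough.** Let $G$ consist of the maps $z\mapsto e^{(1+i)t}z$, $t\in\mathbb R$, of $\mathbb C=\mathbb R^2$. A nontrivial element preserves no distribution except the point mass at $0$, so the exact marginals always determine $f^*$ almost surely. Nevertheless, $N=\infty$, and $\Theta(\epsilon^{-1}\log k)$ labels are necessary.

**ReLU Networks.** Let $N=1$, and let $\mathcal H$ consist of the networks with $\ell$ hidden layers of width $w$. By the proof of Lemma 1 below, an orbit lies on a curve along which every affine function vanishes identically or has at most $D$ zeros. Each layer therefore multiplies the number of pieces of this curve by at most $wD+1$. Hence $A(T)\le2(wD+1)^{\ell+1}$. The VC dimension is polynomial (Bartlett et al., 2019), so at fixed depth Theorem 1 gives label-free adaptation from $\operatorname{poly}(w,D,1/\epsilon)$ points.

**A Nonlinear Shift.** Let $G$ apply an arbitrary increasing bijection to each feature, and let $\mathcal H$ consist of the axis-parallel decision trees with $k$ splits. Each coordinate of an orbit is monotone, so $A(T)\le k$. Theorem 1 again gives label-free adaptation, although $G$ is infinite-dimensional.

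## 6. Conclusion

In this paper, we studied what unlabeled data contribute to FHA under transformation shifts. For VC classes, they replace all target labels exactly when alternation is sublinear. For affine groups, the phase order determines how many labels remain necessary. For semialgebraic groups, this number is attainable from a private string. Efficient algorithms and the optimal dependence on the dimension remain open.

## A. Proof of Theorem 1

We first state four standard facts used throughout the appendices. In the first three, $\mathcal E$ is a class of VC dimension at most $v$, where $v\ge1$, and $\eta,\delta\in(0,1)$.

- **(F1)** With $C\eta^{-2}(v\log(2/\eta)+\log(1/\delta))$ i.i.d. points, $\sup_{E\in\mathcal E}|\sqrt{\hat\mu(E)}-\sqrt{\mu(E)}|\le\eta$ with probability at least $1-\delta$. This follows from the relative deviation bounds (Boucheron et al., 2005, Theorem 5.1), and it implies ordinary uniform convergence.
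- **(F2)** Under any distribution, an $\eta$-separated subset of $\mathcal E$ has at most $(C/\eta)^v$ members (Haussler, 1995).
- **(F3)** On $m$ i.i.d. points labeled by a member of $\mathcal E$, the one-inclusion predictor has expected error at most $v/(m+1)$ (Haussler et al., 1994).
- **(F4)** Any $n\ge v$ polynomials of degree at most $q$ in $v$ real variables have at most $(Cqn/v)^v$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

By Sauer's lemma, the sets $\{h\ne h'\}$ have VC dimension $O(d)$, and every $\mathcal P_k$ has finite VC dimension.

*Proof of Eq. (1).* The argument is a quantitative form of Poincaré recurrence. Since $\mathcal H$ is $G$-invariant, $G$ acts by isometries of the pseudometric $\Delta$. Put $\gamma=g^{-1}\hat g$, $\nu=\mu^{\rm t}$ and $E=\{f^*\gamma\ne f^*\}$. Then
$$\nu(E)=\operatorname{err}(f^{\rm s}\hat g),\qquad\Delta(\gamma\nu,\nu)=\Delta(\hat g\mu^{\rm t},\mu^{\rm s}).$$
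By Definition 1, $\sum_{n<T}(\gamma^n\nu)(E)\le A(T)$. Hence some $n<T$ has $(\gamma^n\nu)(E)\le A(T)/T$. The triangle inequality gives $\Delta(\gamma^n\nu,\nu)\le n\Delta(\gamma\nu,\nu)$, and Eq. (1) follows. ∎

*Proof of the upper bound.* Suppose that $T=\tau(\epsilon/8)$ is finite, and put $\eta=\sqrt{\epsilon/8}/(5T)$. By (F1), the stated sample size puts both empirical measures within $\Delta$-distance $\eta$ of their marginals with probability at least $1-\epsilon/2$.

Let $\hat g$ minimize $\Delta(\hat g\hat\mu^{\rm t},\hat\mu^{\rm s})$ up to $\eta$. On the above event, the true $g$ has objective at most $2\eta$, so $\Delta(\hat g\mu^{\rm t},\mu^{\rm s})\le5\eta$. Eq. (1) then gives error at most $\epsilon/2$. The expected error is therefore at most $\epsilon$. ∎

*Proof of the lower bound.* We adapt the idea of interleaved points from Ben-David et al. (2010b). Take $1\le T<\tau(12\epsilon)$, and let $h,\gamma,x$ attain $A(T)>12\epsilon T$. For $n\in\mathbb Z$, put
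$$x_n=\gamma^nx,\qquad a_n=\Big(1-\frac{\operatorname{dist}(n,[0,T])}{T}\Big)_+,\qquad w_n=\frac{a_n^2}{Z},$$
where $Z=\sum_na_n^2\in[T,3T]$. Let $\mu^{\rm s}=\sum_nw_n\delta_{x_n}$ and $f^{\rm s}=h$, and consider the two instances $g=\mathrm{id}$ and $g=\gamma$.

Their target marginals are $\sum_nw_n\delta_{x_n}$ and $\sum_nw_{n+1}\delta_{x_n}$. They label $x_n$ by $h(x_n)$ and $h(x_{n+1})$, respectively. Since $w_n=w_{n+1}=1/Z$ for $0\le n<T$, the two errors of any classifier sum to at least $A(T)/(3T)$.

The Hellinger affinity of the target marginals is at least
$$1-\frac1{2Z}\sum_n(a_{n+1}-a_n)^2\ge1-T^{-2}.$$
If $m_{\rm u}\le T^2/8$, the two laws of the data are thus at total variation distance at most $\sqrt{2m_{\rm u}}/T\le1/2$. One of the two expected errors is then at least $A(T)/(12T)>\epsilon$. ∎

## B. Proof of Theorem 2

We first bound alternation for positive eigenvalues and then prove Proposition 1. We write affine maps as $(D+1)\times(D+1)$ matrices acting on $(x,1)$.

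**Lemma 1.** *If an affine map $p$ has only positive eigenvalues, then for all $f\in\mathcal P_k$ and $x$, the sequence $(f(p^nx))_{n\in\mathbb Z}$ changes value at most $2kD$ times.*

*Proof.* For affine $a$, the Jordan form gives $a(p^nx)=\sum_iq_i(n)\lambda_i^n$. Here the $\lambda_i>0$ are distinct, and the $q_i$ are real polynomials with $\sum_i(1+\deg q_i)\le D+1$.

As a function of a real variable, this expression vanishes identically or has at most $D$ zeros. This classical bound follows by induction: divide by one exponential, differentiate and apply Rolle's theorem. A change of $\mathbf 1[a(p^nx)>0]$ puts a zero in $[n,n+1]$, and each zero lies in at most two such intervals. Summing over the $k$ halfspaces proves the lemma. ∎

*Proof of Proposition 1.* Put
$$\alpha=\frac1{2(D+1)^2N^D},\qquad\xi=\frac{\alpha\epsilon'}4,\qquad T=\Big\lceil\frac{4kD}\xi\Big\rceil,$$
$$\eta_0=\min\Big\{\frac{\xi}{4N^DT},\ \frac{\epsilon'}{2(D+1)},\ \frac{\alpha\epsilon'}{32}\Big\}.$$

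**Step 1: an approximate symmetry acts like a map of finite order.** Let $\gamma\in G$ satisfy $\rho(\gamma\nu,\nu)\le2\eta_0$. Let $e$ act as multiplication by $\lambda/|\lambda|$ on the generalized $\lambda$-eigenspace of the matrix $\gamma$, for each $\lambda$. This matrix is real and commutes with $\gamma$. It is affine, because the last coordinate vanishes on every generalized eigenspace with $\lambda\ne1$.

We have $e^q=\mathrm{id}$ for some $q\le N^D$. The map $p=e^{-1}\gamma$ has positive eigenvalues and satisfies $p^q=\gamma^q$. Neither $e$ nor $p$ needs to belong to $G$.

For $h\in\mathcal P_k$, let $E=\{hp\ne h\}\in\mathcal P_{2k}$. Lemma 1 gives $\sum_{n<T}(\gamma^{qn}\nu)(E)\le2kD$. Each term is at least $\nu(E)-2qT\eta_0$, so $\nu(E)\le\xi$. Applying this to $he$ in place of $h$ gives
$$\nu(h\gamma\ne he)\le\xi\qquad\text{for all }h\in\mathcal P_k.\tag{3}$$

Every $\gamma=\gamma_i^{-1}\gamma_j$ satisfies the assumption of this step. If $N=1$, then $e=\mathrm{id}$, and Eq. (3) with $h=f\gamma_i$ shows that $J\le1$. Assume from now on that $N\ge2$.

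**Step 2: a reweighting that removes the dependence on $\epsilon'$.** A *flat* is an affine subspace or the empty set, so every flat lies in $\mathcal P_{2D}$. For $r\ge0$, let $V(r)$ be the intersection of all flats $F$ with $\nu(F^c)\le r$. At most $D+1$ of these flats already have this intersection, so
$$\nu(V(r)^c)\le(D+1)r.$$

The flats $V(r)$ decrease with $r$, and they drop at most $D+1$ times. Call $r$ *stable* if $V(r+\eta_0)=V(r)$. One of $r,r+\eta_0,\dots,r+(D+1)\eta_0$ is always stable.

If $\nu(F^c)\le r$, then $\nu((\gamma_i^{-1}F)^c)\le r+\eta_0$. For stable $r$, this gives $\gamma_i^{-1}V(r)\supseteq V(r)$. The two flats have the same dimension, so $V(r)$ is exactly invariant under every $\gamma_i$.

Let $\mathcal V$ be the set of flats $V(r)$ with $r$ stable and $\nu(V(r)^c)\ge\epsilon'/2$. It contains the empty set and has at most $D+1$ members. Let $\bar\nu$ be the average of the conditional laws $\nu(\cdot\mid V^c)$ over $V\in\mathcal V$. It has three properties:

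1. $\bar\nu\le(2/\epsilon')\nu$.
2. $(\gamma_i\bar\nu)(E)\le\bar\nu(E)+\alpha/16$ for all $E\in\mathcal P_2$ and all $i$.
3. If a flat $F$ has $\nu(F^c)\ge\epsilon'/2$, then $\bar\nu(F^c)\ge1/(2(D+1)^2)$.

Property 1 is immediate. Property 2 holds because each $V\in\mathcal V$ is invariant, $E\cap V^c\in\mathcal P_{2+2D}$, and $2\eta_0/\epsilon'\le\alpha/16$. For property 3, choose a stable $r$ between $\nu(F^c)$ and $2\nu(F^c)$. Then $V(r)\subseteq F$, so $V(r)\in\mathcal V$ and $\nu(F^c\mid V(r)^c)\ge1/(2(D+1))$.

**Step 3: a single halfspace separates each pair.** Fix $i\ne j$, and apply Step 1 to $\gamma=\gamma_i^{-1}\gamma_j$. By Eq. (3) with $h=f\gamma_i$, we have $\nu(he\ne h)\ge\epsilon'/2$. The flat $F$ of fixed points of $e$ therefore satisfies the assumption of property 3.

Choose a vector $w$ such that $a(x)=\langle w,ex-x\rangle$ is nonzero for $\bar\nu$-almost every $x\notin F$. By Fubini's theorem, almost every Gaussian vector works. Since $\sum_{n<q}a(e^nx)=0$, the sequence $\mathbf 1[a(e^nx)>0]$, $n<q$, is nonconstant at each such $x$. By the union bound, some halfspace $\ell$ satisfies
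$$\bar\nu(\ell e\ne\ell)\ge\bar\nu(F^c)/q\ge\alpha .$$
Eq. (3) and property 1 give $\bar\nu(\ell\gamma\ne\ell)\ge\alpha/2$. Hence the halfspace $\ell'=\ell\gamma_i^{-1}$ satisfies
$$\bar\nu(\ell'\gamma_i\ne\ell'\gamma_j)\ge\alpha/2.\tag{4}$$

**Step 4: counting.** By (F2), the halfspaces have an $\alpha/16$-cover $\mathcal N$ under $\bar\nu$ that consists of at most $(C/\alpha)^{D+1}$ halfspaces. By property 2, replacing $\ell'$ by its nearest member of $\mathcal N$ lowers the left side of Eq. (4) by at most $\alpha/4$.

Thus the functions $(x,\ell)\mapsto\ell(\gamma_ix)$ are $\alpha/(4|\mathcal N|)$-separated under the product of $\bar\nu$ and the uniform law on $\mathcal N$. They are thresholds of expressions linear in the matrix $\gamma_i$, so they lie in a class of VC dimension at most $(D+1)^2$. A second use of (F2) gives
$$\log J=O(D^3\log(1/\alpha))=O(D^4\log N).\qquad∎$$

The next lemma analyzes Algorithm 1.

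**Lemma 2.** *In the setting of Theorem 2, there are $\eta,\epsilon'>0$ and $m_{\rm l}\le CD^4\epsilon^{-1}\log\min\{N,k\}$, independent of the instance, with the following property. If $(f_0,\mu_0)$ is an $\eta$-intermediate domain and $\rho(\nu,\mu^{\rm t})\le\eta$, then Algorithm 1 has expected error at most $\epsilon/2$.*

*Proof.* Suppose first that $N\ge k$. The values of $f_0g'$ on $m$ points are determined by the signs of $mk$ affine functions of the $D(D+1)$ entries of $g'$. By (F4), the orbit of $f_0$ has VC dimension $v=O(D^2\log k)$.

The classifiers $f^*$ and $f_0g_0$ agree on the labeled points and on a test point, except with probability $(m_{\rm l}+1)\eta$. By (F3), the expected error is at most $v/(m_{\rm l}+1)+(m_{\rm l}+1)\eta$. Take $m_{\rm l}=\lceil4v/\epsilon\rceil$, and then take $\eta$ small.

Suppose now that $N<k$, and let $4\eta\le\eta_0$. Step 2 of the algorithm collects $f_0g_0$. Every collected classifier equals $(f_0g_0)\gamma$ for some $\gamma\in G$ with $\rho(\gamma\nu,\nu)\le4\eta$. By Proposition 1, at most $L$ classifiers are kept. By maximality, one of them has error at most $\epsilon'+2\eta$.

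If $N=1$, this is the only kept classifier, so $m_{\rm l}=0$ suffices for small $\epsilon'$ and $\eta$. Otherwise, it fits the labels except with probability $m_{\rm l}(\epsilon'+2\eta)$. The probability that some kept classifier of error above $z$ fits the labels is at most $L\exp(-m_{\rm l}z)$. The expected error is therefore at most
$$\frac{1+\ln L}{m_{\rm l}}+m_{\rm l}(\epsilon'+2\eta).$$
Take $m_{\rm l}=\lceil4(1+\ln L)/\epsilon\rceil$. Since $L$ does not depend on $\epsilon'$, we can then take $\epsilon'$ and $\eta$ small. ∎

*Proof of the upper bound in Theorem 2.* By (F1), a finite $m_{\rm u}$ puts both empirical measures within $\rho$-distance $\eta$ of their marginals with probability at least $1-\epsilon/2$. On this event, $(f^{\rm s},\hat\mu^{\rm s})$ is an $\eta$-intermediate domain, and Lemma 2 applies. ∎

*Proof of the lower bound in Theorem 2.* We may assume $r=\min\{N,k\}\ge2$. Let $r_0$ be a large universal constant. Some element of $G$ has an eigenvalue whose phase has order at least $r$. A suitable power $\gamma$ of this element has an eigenvalue $\lambda$ with argument
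$$\vartheta\in[2\pi/r,\,4\pi/r]\ \text{ if }r\ge r_0,\qquad\vartheta\in[2\pi/3,\,\pi]\ \text{ if }r<r_0 .$$

Write $\gamma x=Ux+b$, and choose $w\ne0$ with $w^\top U=\lambda w^\top$, taking $w$ real if $\lambda$ is real. The affine function
$$\phi(x)=w^\top x+\frac{w^\top b}{\lambda-1}$$
satisfies $\phi(\gamma x)=\lambda\phi(x)$. It maps onto $\mathbb R$ or onto $\mathbb C$, so there are points $x_0,x_1$ with $\phi(x_z)=z$. Fix $T\ge2r$, and let $\nu_z$ be the law of $\gamma^nx_z$ for $n$ uniform in $\{0,\dots,T-1\}$.

We construct $f^{\rm s}=\beta\circ\phi\in\mathcal P_k$ and $J\ge2$ such that
$$\nu_1(f^{\rm s}\gamma^i\ne f^{\rm s}\gamma^j)\ge1/4\qquad\text{for }0\le i<j<J.\tag{5}$$
All lines below pass through $0\in\mathbb C$ and are chosen to avoid the powers of $\lambda$.

If $r<r_0$, let $J=2$ and let $\beta$ be a half-plane. No three consecutive powers of $\lambda$ lie on one side of its boundary, which gives Eq. (5).

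If $r\ge r_0$, let $J=\lfloor r/4\rfloor$. Cut the plane into $r$ equal sectors, and let $\beta$ give them independent fair labels. This uses at most $r$ half-planes. For $i<j<J$, the numbers $\lambda^{n+i}$ and $\lambda^{n+j}$ lie in different sectors, so the left side of Eq. (5) has mean $1/2$.

Consecutive powers of $\lambda$ visit a sector at most once per turn. Thus $T$ of them visit it at most $2T/r+2\le3T/r$ times, and changing one label changes the left side of Eq. (5) by at most $6/r$. By McDiarmid's inequality, Eq. (5) fails for some pair with probability at most $r^2\exp(-r/288)<1$. Fix labels for which it holds.

Now let $\mu^{\rm s}=(1-64\epsilon)\nu_0+64\epsilon\,\nu_1$, and let $g=\gamma^j$ with $j$ uniform in $\{0,\dots,J-1\}$. Each target marginal is within total variation distance $J/T$ of $\mu^{\rm s}$. Drawing all target points and the test point from $\mu^{\rm s}$ instead changes the expected error by at most $(m_{\rm u}+m_{\rm l}+1)J/T$. Given the learner, choose $T$ so that this is less than $\epsilon$.

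In the modified experiment, the points are independent of $j$. Labels of points from $\nu_0$ are also independent of $j$, since $\phi$ vanishes on them. Let $R$ count the labeled points from $\nu_1$, and suppose that
$$m_{\rm l}\le\frac{\lfloor\log_2J\rfloor}{128\epsilon}.$$
By Markov's inequality, $2^R\le J/2$ with probability at least $1/2$.

Given the points and its own randomness, the learner has at most $2^R$ possible outputs. By Eq. (5), each output has error below $8\epsilon$ for at most one $j$. The expected error is thus at least $2\epsilon$ in the modified experiment, and more than $\epsilon$ in the original one. Since $\lfloor\log_2J\rfloor\ge c\log r$, the bound follows. ∎

## C. Proof of Theorem 3

*Proof of the lower bound.* Choose $\gamma\in G$, a point $x$ and a linear function $a$ with $a(\gamma x)\ne a(x)$. As in Lemma 1, $n\mapsto a(\gamma^nx)$ extends to a nonconstant exponential polynomial. Its derivative has finitely many zeros, so it is eventually strictly monotone.

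The parity of $k$ suitable thresholds of $a$ then changes at $k$ consecutive steps. Hence $A(T)\ge\min\{k,T\}$ and $\tau(12\epsilon)\ge k/(12\epsilon)$. Theorem 1 gives the bound. ∎

*Proof of the upper bound.* We replace $\Delta$ by a stronger discriminator. Put $B=2kD$ and $T=\lceil4B/\epsilon\rceil$. For $f$ in the orbit of $f^{\rm s}$ and $\gamma\in G$, let
$$I_n(x)=\mathbf 1[f(\gamma^{n+1}x)\ne f(\gamma^nx)],\qquad W_{f,\gamma}=\sum_{n=0}^{T-1}\Big(1-\frac nT\Big)I_n .$$
By Lemma 1, $0\le W_{f,\gamma}\le B$ and
$$W_{f,\gamma}(x)-W_{f,\gamma}(\gamma x)=I_0(x)-\frac1T\sum_{n=1}^TI_n(x)\ge I_0(x)-\frac\epsilon4 .$$

Let $\Delta_W(\mu,\nu)$ be the supremum of $|\mathbb E_\mu W-\mathbb E_\nu W|$ over these functions. It is $G$-invariant, because $W_{f,\gamma}\circ g'=W_{fg',\,g'^{-1}\gamma g'}$. Integrating the last display under $\mu^{\rm t}$, with $f=f^*$ and $\gamma=g^{-1}\hat g$, gives
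$$\operatorname{err}(f^{\rm s}\hat g)\le\epsilon/4+\Delta_W(\hat g\mu^{\rm t},\mu^{\rm s}).$$
If $\hat g$ minimizes $\Delta_W(\hat g\hat\mu^{\rm t},\hat\mu^{\rm s})$ up to $\epsilon/4$, the error is therefore at most
$$\epsilon/2+2\Delta_W(\hat\mu^{\rm t},\mu^{\rm t})+2\Delta_W(\hat\mu^{\rm s},\mu^{\rm s}).$$

The values of $W_{f^{\rm s}g',\gamma}$ on $m$ points are determined by the signs of $mk(T+1)$ polynomials of degree at most $T+1$ in the $2D(D+1)$ entries of $(g',\gamma)$. By (F4), symmetrization and the maximal inequality for finite classes,
$$\mathbb E\,\Delta_W(\hat\mu,\mu)\le CB\sqrt{D^2\log(mkT)/m}.$$
This is at most $\epsilon/8$ at the stated sample size. ∎

## D. Proof of Theorem 4

We first show that unlabeled data allow a real parameter vector to be replaced by an index from a finite set. The proof removes one coordinate at a time, as in cylindrical algebraic decomposition, and describes it by a quantile, as in the Rosenblatt transform.

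We use two facts from Bochnak et al. (1998). Sets defined by first-order formulas from semialgebraic sets are semialgebraic. The members of a semialgebraic family have boundedly many connected components.

**Lemma 3.** *Let $\Omega$ be a Euclidean space, let $F:\Omega\times\mathbb R^p\to\Lambda$ be semialgebraic with $\Lambda$ finite, and let $\delta>0$. There are an integer $b$ and finitely many semialgebraic maps $F_i:\Omega^b\to\Lambda$ such that:*

1. *For every distribution $\mu$ on $\Omega$ and every $\theta$, some $i$ satisfies $\Pr_{\mu^b}[F_i(\omega_1,\dots,\omega_b)\ne F(\omega_1,\theta)]\le\delta$.*
2. *Each $F_i$ depends on each $\omega_j$ only through the function $F(\omega_j,\cdot)$.*

*Proof.* We use induction on $p$. The case $p=0$ is trivial. Write $\theta=(a,t)$ with $t\in\mathbb R$, put $\xi=\delta/18$, and fix an order on $\Lambda$.

The line splits into maximal intervals, possibly single points, on which $F(\omega,a,\cdot)$ is constant. Number them from left to right, starting at $0$, and let $R(\omega,a,t)$ be the number of the interval containing $t$. The function $R$ is semialgebraic, nondecreasing in $t$, and bounded by some integer $B$.

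For fixed $a$ and $l$, the sets $\{\omega:R(\omega,a,t)\ge l\}$ form a chain as $t$ varies, so they have VC dimension at most one. By (F1), there is $n$, depending only on $B$ and $\xi$, with the following property for all $\mu$ and $a$. The functions
$$V(t)=\mathbb E_\mu R(\omega,a,t),\qquad\hat V(t)=\frac1n\sum_{j=1}^nR(\omega_j,a,t)$$
are uniformly within $\xi$ of each other with probability at least $1-\xi$.

For $v\in\xi\mathbb Z\cap[0,B]$, let $F^v(\omega_0,\dots,\omega_n,a)$ be the least value of $F(\omega_0,a,t)$ over the window $\{t:|\hat V(t)-v|\le2\xi\}$. If the window is empty, let it be the least element of $\Lambda$. This map is semialgebraic and does not depend on $\mu$.

Given $\mu$ and $(a,t^*)$, choose $v$ within $\xi$ of $V(t^*)$. On the above event, the window contains $t^*$ and lies in the deterministic interval $I=\{t:|V(t)-V(t^*)|\le4\xi\}$. By monotone convergence,
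$$\mathbb E\Big[\max_{t\in I}R(\omega_0,a,t)-\min_{t\in I}R(\omega_0,a,t)\Big]\le8\xi .$$
So $F(\omega_0,a,\cdot)$ is constant on $I$ except with probability $8\xi$. Hence $F^v=F(\omega_0,a,t^*)$ except with probability $9\xi=\delta/2$.

Apply the induction hypothesis with $\delta/2$ to each $F^v$, on the space $\Omega^{n+1}$, and add unused arguments to obtain a common $b$. This proves the first property. The second is preserved at every step. ∎

We extend $\rho$ to labeled distributions by taking the supremum over the sets $(E_0\times\{0\})\cup(E_1\times\{1\})$ with $E_0,E_1\in\mathcal P_{2k+2D}$. The group acts on points and leaves labels unchanged. Since it acts by isometries, $\rho_G(P,P')=\inf_{\gamma\in G}\rho(\gamma P,P')$ is a pseudometric.

**Lemma 4.** *Let $G$ be semialgebraic and let $\zeta>0$. There are finitely many binary tests $\psi$ on batches of a fixed size whose acceptance probabilities $\psi(P)$ under i.i.d. sampling satisfy:*

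1. *$\psi(\gamma P)=\psi(P)$ for all $\gamma\in G$.*
2. *If $P$ and $P'$ have the same marginal on $\mathbb R^D$ and $\rho_G(P,P')>4\zeta$, then some test has $\psi(P)\ge0.98$ and $\psi(P')\le0.02$.*

*Proof.* By (F1), choose $n$ such that the empirical measure of $n$ examples from any $P$ is within $\rho$-distance $\zeta$ of $P$ with probability at least $0.99$.

For $\omega,\theta\in(\mathbb R^D)^n$, let $F(\omega,\theta)$ be a binary table indexed by pairs $y,y'\in\{0,1\}^n$. Its $(y,y')$ entry is $1$ exactly when the empirical measures of $(\omega,y)$ and $(\theta,y')$ are within $\rho_G$-distance $2\zeta$. The map $F$ is semialgebraic, and $F(\gamma\omega,\cdot)=F(\omega,\cdot)$ for $\gamma\in G$.

Apply Lemma 3 with $\delta=0.01$. For each $i$ and $y'$, define a test on $b$ blocks of $n$ examples. It returns the $(y,y')$ entry of $F_i(\omega_1,\dots,\omega_b)$, where $\omega_j$ holds the points of block $j$ and $y$ holds the labels of the first block. The second property in Lemma 3 gives invariance.

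Given $P$ and $P'$, fix $(\theta,y')$ whose empirical measure is within $\zeta$ of $P$. By the triangle inequality, the $(y,y')$ entry of $F(\omega_1,\theta)$ is $1$ with probability at least $0.99$ under $P$, and at most $0.01$ under $P'$. The index $i$ in Lemma 3 depends only on $\theta$ and the common marginal. The same test therefore approximates this entry under both distributions. ∎

*Proof of Theorem 4.* Take $\eta$ from Lemma 2, and take the $M$ tests from Lemma 4 with $\zeta=\eta/20$. Let $P$ and $Q=g^{-1}P$ be the labeled source and target distributions.

The source splits its data into $n$ disjoint batches and averages each test over them. It adds independent Laplace noise of scale $M/(n\kappa)$ to each average and releases the bit $w_\psi$ indicating whether the result exceeds $1/2$. One example changes the vector of averages by at most $M/n$ in $\ell_1$ norm, so the release is $\kappa$-differentially private.

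Let $\nu=\hat\mu^{\rm t}$, and let $\hat Q$ be the empirical measure of the unlabeled target points with their hidden true labels. If the batch size is $b'$, then $\psi(\hat Q)$ estimates $\psi(Q)=\psi(P)$ with bias at most $b'^2/m_{\rm u}$. One point changes it by at most $b'/m_{\rm u}$. By concentration, we can choose $n$ and $m_{\rm u}$, independently of the instance, so that the following hold with probability at least $1-\epsilon/2$:

- every noisy average is within $0.4$ of $\psi(\hat Q)$;
- $\rho(\nu,\mu^{\rm t})\le\eta/4$.

We work on this event. The target chooses pseudo-labels whose empirical measure $\tilde Q$ satisfies $|\psi(\tilde Q)-w_\psi|\le0.9$ for every test. Such labels exist, because the true ones qualify.

The measures $\tilde Q$ and $\hat Q$ have the same marginal $\nu$. No bit is within $0.9$ of both a number at least $0.98$ and a number at most $0.02$. Lemma 4 therefore gives $\rho_G(\tilde Q,\hat Q)\le4\zeta$, so some $\gamma\in G$ has $\rho(\gamma\tilde Q,\hat Q)\le\eta/4$.

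It follows that $\rho(\gamma\nu,\nu)\le\eta/4$, and that $f^*\gamma$ disagrees with at most an $\eta/4$ fraction of the pseudo-labels. Let $f_0\in\mathcal P_k$ fit the pseudo-labels best, so that $\nu(f_0\ne f^*\gamma)\le\eta/2$. With $g_0=\gamma^{-1}$, the triangle inequality gives $\rho(g_0\mu^{\rm t},\nu)\le\eta/2$. Hence
$$\operatorname{err}(f_0g_0)=(g_0\mu^{\rm t})(f_0\ne f^*\gamma)\le\eta .$$
Thus $(f_0,\nu)$ is an $\eta$-intermediate domain. Lemma 2 gives expected error at most $\epsilon/2$ on the event, and hence at most $\epsilon$ overall. ∎
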